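# On the Identifiability of Nonlinear Sparse Codes

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask what sparsity identifies when the mixing function is nonlinear and nonparametric. Feature values are known to be unidentifiable in this setting. We prove that a sparsest autoencoder with a *continuous* encoder nevertheless recovers which features are active, up to one global permutation. This holds if and only if the sparsity patterns satisfy a simple branching condition. No independence, differentiability or auxiliary variable is needed, and features may outnumber observed dimensions. We also describe what survives with spare latents, recover feature values for additive decoders, and prove stability under reconstruction error with a sharp, dimension-free threshold.

## 1 Introduction & background

*Sparse coding* explains an observation $x\in\mathbb R^d$ by a code $z\in\mathbb R^m$ with few nonzero entries [1]. A *sparse autoencoder* learns such codes by training an encoder $\hat f$ and a decoder $\hat g$ to reconstruct $x$ from a sparse $\hat f(x)$. It is now a standard tool for interpreting neural networks, where a latent is named by inspecting the inputs that activate it [2]. This presupposes that the active latents correspond to the features present in the input.

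For *linear* mixing, $x=Dz$, the correspondence is well understood. Under suitable conditions the dictionary is unique [3] and stable to noise [4], and recent work gives related guarantees for sparse autoencoders [5]. However, the reliance on linearity is listed among the open problems of interpretability [6], and Zhou and Klindt [7] note that theory beyond linear mixing remains limited.

Xu et al. [8] asked whether sparsity suffices when $x=g(z)$ is nonlinear. They showed by example that it does not identify the *values* $z_i$. They then identified the values for piecewise affine $g$ and Gaussian latents, given a grouping of the samples by sparsity pattern. Xu, Lachapelle and Magliacane [9] removed the grouping, but still need piecewise affine maps and Gaussian mixture laws for both the true and the learned codes. To our knowledge, it has remained open whether sparsity identifies even the *set of active features* once these parametric assumptions are dropped.

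Other nonlinear results address different questions. They concern the number of active latents [10], sparse Jacobians [11], additive diffeomorphisms [12], or quantized factors marked by density jumps under a diffeomorphism [13].

Our starting point is an idea from Lachapelle's analysis of latent action policies [14]. There, a continuous encoder with zero entropy is locally constant, hence constant on connected sets. Zero entropy means that a probability vector is 1-sparse, and the argument has a version at every sparsity level: *the support of a continuous $r$-sparse code is locally constant wherever it has size $r$*. We combine this with invariance of domain and apply connectedness to the cells of the learned code space.

**Contributions.** We specify a nonparametric model (Section 2.1), three desiderata (Section 2.2) and an objective (Section 2.3), and we exhibit four obstacles to identification (Section 2.4). We then give a necessary and sufficient condition for identifying the active features (Section 2.5) and extend the guarantee to inexact reconstruction (Section 2.6).

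## 2 Identifiability analysis of nonlinear sparse coding

### 2.1 Data-generating process

Fix $m\ge3$. We treat two code spaces together. For *free* codes, $\Omega_m:=[0,\infty)^m$. For *normalized* codes, $\Omega_m$ is the probability simplex in $\mathbb R^m$. Signed codes are handled in Corollary 2.

**Support notation.** Write $s(z):=\{i: z_i>0\}$ and $\|z\|_0:=|s(z)|$. For $S\subseteq[m]$, define the open and closed *cells*
$$O_S:=\{z\in\Omega_m: s(z)=S\},\qquad C_S:=\{z\in\Omega_m: s(z)\subseteq S\}.$$
The cell $O_S$ is convex with closure $C_S$. Its dimension is $|S|$ for free codes and $|S|-1$ for normalized codes. Let $\Sigma_r$ be the set of codes with at most $r$ nonzero entries. We use the same notation in the learned code space, and we abbreviate $T\cup\{i\}$ and $T\setminus\{i\}$ as $T+i$ and $T-i$.

A *pattern* $S\subseteq[m]$ is drawn from an arbitrary distribution. Next, $z$ is drawn from an arbitrary positive density on $O_S$, and we observe
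$$x=g(z)\in\mathbb R^d .$$
Let $\mathcal P$ be the family of patterns with positive probability, and let $\Delta$ be the family of all their subsets. We assume that every feature belongs to some pattern. The law of $z$ has topological support $\mathcal Z:=\bigcup_{S\in\mathcal P}C_S$, and $g$ need only be defined on $\mathcal Z$.

### 2.2 Desiderata

An encoder $\hat f:\mathbb R^d\to\Omega_{\hat m}$ induces the *entanglement map*
$$v:=\hat f\circ g:\mathcal Z\to\Omega_{\hat m}.$$
We call the coordinates of $z$ *features* and those of $v(z)$ *latents*. A latent is *live* if it is positive somewhere on $\mathcal Z$. At a minimum, the active latents should reveal the active features.

**Desideratum 1 (Informativeness).** There is a function $\sigma$ with $s(z)=\sigma(s(v(z)))$ for all $z\in\mathcal Z$.

To name a latent, one looks for what its activating inputs share. For a live latent $j$, let
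$$\tau(j):=\bigcap\{s(z): z\in\mathcal Z,\ v_j(z)>0\}.$$

**Desideratum 2 (Precision).** Every live latent has $\tau(j)\neq\emptyset$, and every feature $i$ has a live latent with $\tau(j)=\{i\}$.

A precise latent may still miss some occurrences of its feature. The last desideratum excludes this.

**Desideratum 3 (Support disentanglement).** There is an injection $\pi:[m]\to[\hat m]$ with $s(v(z))=\pi(s(z))$ for all $z\in\mathcal Z$.

**Statistical efficiency.** Under Desideratum 3, one of the $\hat m$ classifiers $\mathbf 1(\hat f_j(x)>0)$ detects feature $i$ without error. By the usual bound for finite classes, $O(\gamma^{-1}\log(\hat m/\delta))$ labels then give error $\gamma$ with probability $1-\delta$, however complicated $g$ is.

### 2.3 A formal sparse autoencoding objective

We study the population problem
$$\min_{\hat f\in\mathcal F,\ \hat g\in\mathcal G}\ \mathbb E\|\hat f(x)\|_0\quad\text{subject to}\quad \mathbb E\|x-\hat g(\hat f(x))\|^2=0. \tag{1}$$

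**Definition 1 (Encoder space).** $\mathcal F$ consists of all continuous maps $\mathbb R^d\to\Omega_{\hat m}$.

**Definition 2 (Decoder space).** $\mathcal G$ consists of all maps $\Omega_{\hat m}\to\mathbb R^d$ that are Lipschitz on bounded sets.

Both spaces contain the ReLU networks with the appropriate range. Nothing is imposed on the law of the learned code.

Proposition 6 in the appendix shows that, under Assumption 1 below and for $\hat m\ge m$, the optimal value is $\mathbb E\|z\|_0$. It also shows that every bi-Lipschitz $v$ that does not increase the size of any pattern arises from a solution. Examples 2–4 use this fact.

### 2.4 Potential sources of unidentifiability

**Example 1 (Discontinuous encoder).** Take normalized codes whose patterns all have size $k\ge2$. Place disjoint shrunken copies of the cells $C_S$, $S\in\mathcal P$, inside the single cell $O_{\{1,\dots,k\}}$, and encode $g(z)$ by a copy of $z$. A Lipschitz decoder can map each copy back. Reconstruction is exact and sparsity is $k$, yet the same latents are always active. Only continuity of the encoder excludes this.

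**Example 2 (Too few patterns).** Take normalized codes with $\mathcal P=\{\{1,2\},\{2,3\},\{1,3\}\}$. Then $\mathcal Z$ is the boundary of a triangle. Sliding every point half a side along it gives a solution that violates Desideratum 1. These patterns satisfy the support variability condition of [8, 9].

**Example 3 (Spare latents).** Suppose features 1 and 2 co-occur. Put $w:=\min(z_1,z_2)$ and
$$v(z):=(z_1-w,\ z_2-w,\ z_3,\dots,z_m,\ 2w).$$
This is a solution with $\hat m=m+1$ that violates Desideratum 3. Latent 1 is sometimes silent while its feature is present, because a conjunction has taken over. This resembles the *feature absorption* observed in [15].

**Example 4 (Values).** For free codes, replacing $z_1$ by $z_1+\min(z_1,z_2)$ gives a solution that mixes the values of two co-occurring features. This is a variant of [8, Example 3.1]. In both examples, supports are preserved.

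### 2.5 Main identifiability result

We require the mixing to be regular, but of no particular form.

**Assumption 1 (Regular mixing).** The map $g$ is injective on $\mathcal Z$, and both $g$ and $g^{-1}:g(\mathcal Z)\to\mathcal Z$ are Lipschitz on bounded sets.

Injectivity is needed only on the sparse codes, so $d$ can be much smaller than $m$. The assumption implies that $g$ is *proper*, meaning that preimages of compact sets are compact.

An *extension* of $T\in\Delta$ is a feature $i\notin T$ with $T+i\in\Delta$.

**Assumption 2 (Branching).** Every nonempty $T\in\Delta\setminus\mathcal P$ has at least three extensions.

Geometrically, a cell that carries no probability must be the spine of a book with at least three pages. The assumption holds when $\mathcal P$ is closed under taking nonempty subsets, as with independent activations. It also holds when $\mathcal P$ consists of all $k$-sets and $m\ge k+2$. In that case, for $k\geq2$, no feature is ever observed alone.

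**Theorem 1.** *Suppose Assumption 1 holds and $\hat m\ge m$.*

1. *Under Assumption 2, every solution of Problem (1) satisfies Desideratum 1.*
2. *Under Assumption 2, every solution satisfies Desideratum 2. In particular, it has at least $m$ live latents.*
3. *Under Assumption 2, every solution with exactly $m$ live latents satisfies Desideratum 3. This covers every solution when $\hat m=m$, and every solution with the fewest live latents when $\hat m>m$.*
4. *Conversely, suppose Assumption 2 fails and $[m]\notin\mathcal P$. Then some solution with $\hat m=m$ satisfies $\mathbb P[s(v(z))\ne\pi(s(z))]>0$ for every permutation $\pi$.*

Thus, as long as the features are never all active together, branching is exactly the condition for identifying supports. The learner does not need to know $m$. By Examples 3 and 4, one cannot drop the condition on live latents or strengthen the conclusion to values.

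**Remark 1.** In parts 1–3, the Lipschitz conditions serve only to turn optimality into a pointwise sparsity bound. Suppose all patterns have size $k$ and the encoder is $k$-sparse by design. Then the three desiderata follow in the same way for any continuous, injective, proper $g$ and any continuous autoencoder with zero reconstruction error. The usual top-$k$ activation is discontinuous. Subtracting the $(k+1)$-th largest preactivation and applying a ReLU gives a continuous replacement.

The theorem also applies to the real-valued masked variables of [8].

**Corollary 2 (Signed codes).** *Let $z\in\mathbb R^m$ have a positive density on $\mathbb R^S$ given its pattern $S$, and let Assumption 1 hold. Suppose every two features co-occur and every nonempty $T\in\Delta\setminus\mathcal P$ has at least two extensions. Let $\hat f:\mathbb R^d\to\mathbb R^m$ be continuous and $\hat g$ be Lipschitz on bounded sets. If reconstruction is exact and $\mathbb E\|\hat f(x)\|_0\le\mathbb E\|z\|_0$, then $\operatorname{sign}v(z)=\Pi\operatorname{sign}z$ for a fixed signed permutation matrix $\Pi$.*

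Values become identifiable when features contribute additively, even along curves.

**Corollary 3 (Additive decoders).** *Take free codes, Assumptions 1 and 2, $\hat m=m$ and $g(z)=\sum_i g_i(z_i)$. Then every solution with an additive decoder satisfies $v_{\pi(i)}(z)=\phi_i(z_i)$ on $\mathcal Z$, for a permutation $\pi$ and increasing homeomorphisms $\phi_i$ of $[0,\infty)$.*

Such solutions exist, since $g$ itself is an additive decoder. Unlike [12], this result uses no derivatives and allows $d<m$.

### 2.6 Stability under reconstruction error

With inexact reconstruction, $v$ need not be injective, and the proof of Theorem 1 no longer applies. We use a stronger condition on the patterns.

**Assumption 3 (Blocks).** The largest patterns have size $k\ge2$, and every pattern is contained in a *block*, that is, a $(k+2)$-set all of whose $k$-subsets are patterns.

This can hold with only $O(mk)$ patterns. For any norm on $\mathbb R^d$, define
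$$\omega(t):=\sup\{\|z-z'\|_\infty:\ z,z'\in\mathcal Z,\ \|g(z)-g(z')\|\le t\}.$$

**Theorem 4.** *Let Assumption 3 hold, let $g$ be continuous and proper, and let $\hat f,\hat g$ be continuous. Suppose that, for all $z\in\mathcal Z$,*
$$\|v(z)\|_0\le k\qquad\text{and}\qquad\|\hat g(v(z))-g(z)\|\le\eta .$$
*Suppose $\varepsilon:=\omega(2\eta)$ is finite, and that $\varepsilon<1/(2k)$ if codes are normalized. Then $\hat m\ge m$. If $\hat m=m$, there is a permutation $\pi$ such that:*

1. *If $z\in\mathcal Z$ has $k$ entries larger than $\varepsilon$, then $s(v(z))=\pi(s(z))$.*
2. *If all $k$-sets are patterns, then $z_i>\varepsilon$ implies $v_{\pi(i)}(z)>0$ for all $z\in\mathcal Z$. More generally, for any $u\in\Sigma_k$ with $\|\hat g(u)-g(z)\|\le\eta'$, the inequality $z_i>\omega(\eta+\eta')$ implies $u_{\pi(i)}>0$.*

The last statement covers codes computed from noisy observations. The threshold has no additional dependence on $m$, $k$, $d$ or any Lipschitz constant of the autoencoder.

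The threshold cannot be lowered. Take free codes, $g(z)=z$ and the sup norm, with $\hat f_i(x)=(x_i-2\eta)_+$ and $\hat g_i(u)=u_i+\eta$. The error is at most $\eta$, and every entry up to $2\eta=\omega(2\eta)$ goes undetected.

With a Lipschitz bound, small mean squared error is enough.

**Corollary 5.** *Take normalized codes with $k\ge2$ and $\hat m=m\ge k+2$. Let $S$ be uniform over $k$-sets and $z$ uniform on $O_S$. Let $g,\hat f,\hat g$ be continuous, with $v(\mathcal Z)\subseteq\Sigma_k$ and $\omega(t)\le Lt$. Suppose $e(z):=\|\hat g(v(z))-g(z)\|$ is $K$-Lipschitz for the sup norm, and put $R:=\mathbb E\,e(z)^2$. There are $c,C>0$, depending only on $k,K,L$, such that $R\le c\,m^{-(k+2)}$ implies*
$$\min_\pi\ \mathbb P[s(v(z))\ne\pi(s(z))]\le C\,R^{1/(k+2)} .$$

**Remark 2 (Scope).** These are population guarantees for $\ell_0$ sparsity. They do not address optimization or $\ell_1$ relaxations, nor magnitudes that are bounded but not normalized. Stable support recovery is proved only without spare latents. Within their parametric models, [8, 9] recover values and do not need branching.

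## Appendix

Throughout, $e_j$ is a standard basis vector and proper maps are continuous. A proper map between closed subsets of Euclidean spaces sends closed sets to closed sets. We first translate optimality into a pointwise statement.

**Proposition 6.** *Suppose Assumption 1 holds and $\hat m\ge m$. Then Problem (1) has optimal value $\mathbb E\|z\|_0$. The entanglement map of any solution is continuous, injective and proper, and satisfies*
$$v(C_S)\subseteq\Sigma_{|S|}\quad\text{for all }S\in\mathcal P. \tag{2}$$
*Conversely, every bi-Lipschitz $v:\mathcal Z\to\Omega_{\hat m}$ satisfying (2) is the entanglement map of a solution.*

*Proof.* Let $(\hat f,\hat g)$ be feasible. Then $\hat g\circ v=g$ almost surely, hence on all of $\mathcal Z$ by continuity. So $v$ is injective. It is proper because, for compact $Q$, the set $v^{-1}(Q)$ is a closed subset of the compact set $g^{-1}(\hat g(Q))$.

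Fix $S\in\mathcal P$ and let $n:=\dim O_S$. We claim that
$$N:=\{z\in O_S:\|v(z)\|_0<|S|\}$$
is null. If $n=0$, it is empty. Otherwise $\Sigma_{|S|-1}$ has zero $n$-dimensional Hausdorff measure. Maps that are Lipschitz on bounded sets preserve this property, and $N\subseteq g^{-1}(\hat g(\Sigma_{|S|-1}))$, which proves the claim.

Hence $\|v(z)\|_0\ge\|z\|_0$ almost surely, and the objective is at least $\mathbb E\|z\|_0$. If equality holds, the closed set $v^{-1}(\Sigma_{|S|})$ has full measure in $O_S$ for each $S\in\mathcal P$. It therefore contains $C_S$, which gives (2).

Now let $v$ be bi-Lipschitz and satisfy (2). The sets $g(\mathcal Z)$ and $v(\mathcal Z)$ are closed. Extend $v\circ g^{-1}$ to $\mathbb R^d$ by Tietze's theorem and project onto the closed convex set $\Omega_{\hat m}$. This gives $\hat f\in\mathcal F$. Extend $g\circ v^{-1}$ from each bounded part of $v(\mathcal Z)$ by McShane's Lipschitz extension theorem, and glue with a locally finite smooth partition of unity. This gives $\hat g\in\mathcal G$. The pair is feasible and attains the lower bound. Choosing $v(z)=(z,0,\dots,0)$ shows that such a pair exists. ∎

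The next two lemmas use the following facts.

* **Local constancy.** The cell $O_U$ is open in $\Sigma_{|U|}$, since it is cut out by the inequalities $u_j>0$, $j\in U$. So if $v(W)\subseteq\Sigma_r$ and $\|v(z)\|_0=r$ at some $z\in W$, then $s\circ v$ is constant near $z$ in $W$. For normalized codes and $r=1$, this is the mechanism of [14].
* **Invariance of domain** [16, Theorem 2B.3]. A continuous injection between boundaryless manifolds of equal dimension is an open map. Consequently, no nonempty manifold injects continuously into one of lower dimension.

Lemma 7 rests on the classical observation that a three-page book does not embed in a manifold of its own dimension. Branching plays a similar role in the rigidity of buildings [17].

**Lemma 7.** *Let Assumption 2 hold, and let $v:\mathcal Z\to\Omega_{\hat m}$ be a continuous injection satisfying (2). Then $v(C_T)\subseteq\Sigma_{|T|}$ for all $T\in\Delta$. In particular, $v(0)=0$ for free codes.*

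*Proof.* We use downward induction on $|T|$. The claim holds for patterns, which include all maximal members of $\Delta$. For normalized codes and $T=\emptyset$ there is nothing to prove. In every other case, $T$ has three extensions $a,b,c$, by Assumption 2 or, when $T=\emptyset$, because $m\ge3$. Put
$$M:=O_T\cup O_{T+a}\cup O_{T+b},\qquad W:=M\cup O_{T+c}.$$
By induction, $v(W)\subseteq\Sigma_{|T|+1}$.

The set $M$ is homeomorphic to $O_T\times\mathbb R$. For free codes, the homeomorphism is $z\mapsto(z_T,\ z_a-z_b)$. For normalized codes, divide this vector by $\|z_T\|_1$.

Suppose some $z\in O_T$ has $U:=s(v(z))$ of size $|T|+1$. By local constancy, an open neighborhood $N$ of $z$ in $W$ is mapped into $O_U$. Since $\dim M=\dim O_U$, invariance of domain makes $v(N\cap M)$ a neighborhood of $v(z)$ in $O_U$. Points of $O_{T+c}$ close enough to $z$ are mapped into this neighborhood. They do not belong to $M$, which contradicts injectivity.

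Thus $v(O_T)\subseteq\Sigma_{|T|}$, and the claim follows by taking closures. ∎

**Lemma 8.** *In the setting of Lemma 7, suppose also that $v$ is proper. For every nonempty $T\in\Delta$, the set $v(C_T)$ is a nonempty union of cells $C_U$ with $|U|=|T|$.*

*Proof.* Fix $U$ with $|U|=|T|$. The set $v(C_T)\cap O_U$ is closed in $O_U$ by properness. To see that it is also open, let $z\in C_T$ with $v(z)\in O_U$. Lemma 7, applied to $s(z)$, forces $z\in O_T$. By local constancy, a neighborhood of $z$ in $O_T$ is mapped into $O_U$, and its image is open by invariance of domain.

Since $O_U$ is connected, it is either disjoint from $v(C_T)$ or contained in it. In the second case, $C_U\subseteq v(C_T)$.

It remains to show that these cells cover $v(C_T)$. In any nonempty open subset of $O_T$, choose $z$ maximizing $\|v(z)\|_0$. By local constancy, a neighborhood of $z$ injects into $O_{s(v(z))}$. Comparing dimensions and using Lemma 7 gives $\|v(z)\|_0=|T|$. So a dense subset of $C_T$ is mapped into the union of the cells found above. This union is closed, so it contains $v(C_T)$. ∎

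**Proof of Theorem 1.** For parts 1–3, Proposition 6 allows us to apply Lemmas 7 and 8.

*Part 1.* Let $z\in\mathcal Z$. The set $v(C_{s(z)})$ is a union of closed cells and contains $v(z)$. For $z=0$, this holds because $v(0)=0$. Therefore
$$C_{s(v(z))}\subseteq v(C_{s(z)}). \tag{3}$$
By injectivity, for all $z,z'\in\mathcal Z$,
$$s(v(z'))\subseteq s(v(z))\ \Longrightarrow\ s(z')\subseteq s(z). \tag{4}$$
Equal learned supports thus imply equal true supports, which is Desideratum 1.

*Part 2.* Let $j$ be live. By (3), $e_j=v(z^j)$ for some $z^j\in\mathcal Z$, and $z^j\neq0$ by Lemma 7. By (4), $v_j(z)>0$ implies $s(z^j)\subseteq s(z)$. As $z^j$ itself activates $j$, we obtain $\tau(j)=s(z^j)\ne\emptyset$.

For each feature $i$, Lemma 8 gives a latent $\pi(i)$ with $C_{\{\pi(i)\}}\subseteq v(C_{\{i\}})$. Then $\tau(\pi(i))=\{i\}$, and in particular $\pi$ is injective.

*Part 3.* If exactly $m$ latents are live, they are the $\pi(i)$. Part 2 then gives $s(v(z))\subseteq\pi(s(z))$, so $v(C_T)\subseteq C_{\pi(T)}$. By Lemma 8, and Lemma 7 when $T=\emptyset$,
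$$v(C_T)=C_{\pi(T)}\quad\text{for all }T\in\Delta. \tag{5}$$
Write $s(v(z))=\pi(T)$ with $T\subseteq s(z)$. By (5) and injectivity, $z\in C_T$, so $T=s(z)$. This is Desideratum 3. Finally, the solution with $v(z)=(z,0,\dots,0)$ has $m$ live latents, and by part 2 no solution has fewer.

*Part 4.* Choose an inclusion-maximal nonempty $T\in\Delta\setminus\mathcal P$ with at most two extensions. It has at least one extension $a$, because it is a proper subset of a pattern. The set $T+a$ has at most one extension, so $T+a\in\mathcal P$ by maximality.

Let $b$ be the second extension of $T$ if there is one. Otherwise choose any $b\notin T+a$, which is possible since $[m]\notin\mathcal P$. Every pattern containing $T$ is one of $T+a$, $T+b$ and $T+a+b$.

On $[0,\infty)^m$, put
$$\mu:=\min_{i\in T}z_i,\qquad w:=\min(z_a,z_b),\qquad t:=z_a-z_b .$$
Let $\Phi$ change only coordinates $a$ and $b$, by
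$$\Phi_a(z):=w+(t-\mu)_+,\qquad \Phi_b(z):=w+(\mu-t)_+ .$$
This preserves $w$ and $\mu$ and replaces $t$ by $t-\mu$. So $\Phi$ is a positively homogeneous, piecewise linear, bi-Lipschitz bijection, whose inverse replaces $t$ by $t+\mu$. Set $v:=\Phi$ for free codes and $v:=\Phi/\|\Phi\|_1$ for normalized codes. The latter is bi-Lipschitz on the simplex, with inverse $\Phi^{-1}/\|\Phi^{-1}\|_1$.

If a pattern $S$ does not contain $T$, then $v$ is the identity on $C_S$. On $C_{T+a}$ and $C_{T+b}$ we have $w=0$, so at most one of $v_a,v_b$ is positive. The cell $C_{T+a+b}$ is mapped to itself. Hence (2) holds, and $v$ comes from a solution by Proposition 6.

On $O_{T+a}$, the learned support is $T+a$ when $z_a>\mu$ and $T+b$ when $z_a<\mu$. Both events have positive probability, and no permutation agrees with both. ∎

**Proof of Corollary 2.** Replace each true or learned signed code $u$ by $(u_+,(-u)_+)\in[0,\infty)^{2m}$. This map is bi-Lipschitz, preserves $\|\cdot\|_0$ and has a linear left inverse, which we compose with the decoder. Each pattern becomes the family of all its signed versions, so the number of extensions doubles and Assumption 2 holds.

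By Proposition 6, the transformed autoencoder solves Problem (1). Theorem 1 then gives a permutation $\pi$ of the $2m$ half-axes that matches supports. For $i'\ne i$, the half-axis $(i,+)$ co-occurs with each of $(i',\pm)$. Their images are therefore active together and cannot be opposite. The opposite of $\pi(i,+)$ must then be $\pi(i,-)$, so $\pi$ is a signed permutation. ∎

**Proof of Corollary 3.** By (5), $v(te_i)=\phi_i(t)e_{\pi(i)}$ for a continuous bijection $\phi_i$ of $[0,\infty)$, which is necessarily an increasing homeomorphism. Also $\hat g(0)=g(0)$. Given $z\in\mathcal Z$, put $u:=\sum_i\phi_i(z_i)e_{\pi(i)}$. Additivity gives
$$\hat g(u)-\hat g(0)=\sum_i\big[\hat g(v(z_ie_i))-\hat g(0)\big]=\sum_i\big[g(z_ie_i)-g(0)\big]=g(z)-g(0).$$
By (5), $u=v(z')$ for some $z'\in C_{s(z)}$. Then $g(z')=\hat g(u)=g(z)$, so $z'=z$ and $v(z)=u$. ∎

For stability, we replace invariance of domain by homology modulo 2. Fix $k\ge2$. A *cycle* is a family $c$ of $k$-sets such that each $(k-1)$-set lies in an even number of its members. Cycles are added by symmetric difference, and $|c|:=\bigcup_{U\in c}C_U$. For a $(k+1)$-set $A$, the family $\partial A$ of its $k$-subsets is a cycle, and $|\partial A|=C_A\cap\Sigma_k$. The next lemma collects standard facts in the form we need.

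**Lemma 9.** *Let $X\subseteq\Sigma_k$ be closed, and let $F$ be a proper map from $X$ to the $k$-sparse codes of a possibly different ambient dimension. To each cycle $c$ with $|c|\subseteq X$ one can assign a cycle $F_*c$ such that:*

1. *The assignment is additive, respects compositions and inclusions, and depends only on the restriction of $F$ to $|c|$.*
2. *$|F_*c|\subseteq F(|c|)$.*
3. *If $F'$ is another such map and $|s(F(y))\cup s(F'(y))|\le k$ for all $y\in|c|$, then $F_*c=F'_*c$.*

*Proof.* Let $n$ be the dimension of a cell with $k$ active coordinates. Let $X^+$ be the one-point compactification of $X$, with the added point isolated if $X$ is compact. Write $H(X)$ for the degree-$n$ Čech homology of $X^+$ with coefficients in $\mathbb Z/2$. On compact pairs, this theory satisfies the Eilenberg–Steenrod axioms, agrees with simplicial homology on polyhedra, and vanishes above the covering dimension [18, Chapter IX]. Proper maps and proper homotopies extend to the compactifications.

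The space $\Sigma_k^+$ is an $n$-dimensional polyhedron. For normalized codes it is the $(k-1)$-skeleton of a simplex together with a point. For free codes it is the suspension of that skeleton. In both cases, $H(\Sigma_k)$ is the group of cycles.

The map $H(X)\to H(\Sigma_k)$ is injective by exactness, since $H_{n+1}(\Sigma_k^+,X^+)=0$. Its image contains every cycle with $|c|\subseteq X$, because such a cycle comes from $H(|c|)$. It contains no other cycle. Indeed, if $U\in c$ and $C_U\not\subseteq X$, then $X$ misses a small open ball $D\subset O_U$. The cycle $c$ has nonzero image in $H_n(\Sigma_k^+,\Sigma_k^+\setminus D)=\mathbb Z/2$, whereas classes from $X$ have zero image.

We may thus identify $H(X)$ with the cycles carried by $X$, and let $F_*$ be the induced map. Statement 1 is functoriality. Statement 2 follows by factoring through the closed set $F(|c|)$. For statement 3, the homotopy $(1-t)F+tF'$ on $|c|$ stays in $\Sigma_k$. It is proper because nonnegativity gives $\|(1-t)F+tF'\|_1\ge\min(\|F\|_1,\|F'\|_1)$. ∎

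Maps with small fibers classically admit approximate inverses. We need one that never activates an absent feature.

**Lemma 10.** *Under the hypotheses of Theorem 4, $v$ is proper, and there is a continuous map $\psi$ on $Y:=v(\mathcal Z)$ with*
$$(z_i-\varepsilon)_+\le\psi_i(v(z))\le z_i\quad\text{for all }z\in\mathcal Z,\ i\in[m]. \tag{6}$$

*Proof.* If $v(z)$ stays in a compact set, then $\hat g(v(z))$ stays bounded, hence so does $g(z)$, and hence so does $z$. Thus $v$ is proper. If $v(z)=v(z')$, then $\|g(z)-g(z')\|\le2\eta$, so $\|z-z'\|_\infty\le\varepsilon$. The functions
$$\alpha_i(y):=\max_{v(z)=y}(z_i-\varepsilon)_+,\qquad \beta_i(y):=\min_{v(z)=y}z_i$$
therefore satisfy $\alpha_i\le\beta_i$ on $Y$.

The sets $\{\alpha_i\ge t\}$ and $\{\beta_i\le t\}$ are images of closed sets under $v$, hence closed. So $\alpha_i$ is upper semicontinuous and $\beta_i$ is lower semicontinuous. The Katětov–Tong insertion theorem [19] states that, on a normal space, a continuous function lies between any such pair. Take it as $\psi_i$. ∎

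**Proof of Theorem 4.** Put $\rho:=\psi$ for free codes and $\rho:=\psi/\|\psi\|_1$ for normalized codes. In the latter case, (6) gives $\|\psi\|_1\ge1-k\varepsilon>1/2$. By (6), the map $\rho:Y\to\Sigma_k$ is proper and
$$s(\rho(v(z)))\subseteq s(z). \tag{7}$$
Below, $A$ always denotes a $(k+1)$-subset of a block, and $c_A:=v_*\partial A$. By (7), Lemma 9(3) applies to $\rho\circ v$ and the inclusion. We obtain
$$|c_A|\subseteq v(|\partial A|),\qquad \rho_*c_A=\partial A. \tag{8}$$

*Step 1: each cell of $c_A$ is read out inside one pattern.* Write $A=B-i$ for a block $B$, and let $U\in c_A$. Each $k$-subset of $B$ lies in exactly two $(k+1)$-subsets of $B$. Hence $\sum_{l\in B}\partial(B-l)=0$, and so $\sum_{l\in B}c_{B-l}=0$. Therefore $U$ also belongs to $c_{B-i'}$ for some $i'\in B-i$. Applying (8) and (7) to both cycles gives
$$s(\rho(y))\subseteq B-i-i'\quad\text{for all }y\in C_U. \tag{9}$$
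The set on the right has size $k$.

*Step 2: each feature has its own latent.* We use a labeling argument in the style of Sperner's lemma. Call a latent *essential* if it belongs to a member of some $c_A$. For such a latent $j$, put
$$E(j):=\bigcup_{y\in C_{\{j\}}}s(\rho(y)).$$
This set is nonempty. For normalized codes $\rho$ never vanishes, and for free codes a proper map cannot vanish on a whole ray.

Choose any labels $\ell(j)\in E(j)$, and let $\Lambda$ be the linear map $e_j\mapsto e_{\ell(j)}$. On $|c_A|$ it preserves the $\ell_1$ norm, so it is proper. By (9), on each cell $C_U$ with $U\in c_A$, the supports of $\Lambda y$ and $\rho(y)$ lie in a common $k$-set. Lemma 9 and (8) then give $\Lambda_*c_A=\partial A$, and hence
$$|\partial A|\subseteq\Lambda(|c_A|). \tag{10}$$
Every feature lies in some $A$, so every feature occurs as a label. This holds for *every* choice of labels.

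If no essential latent had $E(j)=\{i\}$, we could choose all labels different from $i$, a contradiction. So each feature $i$ has a latent $\pi(i)$ with $E(\pi(i))=\{i\}$. The map $\pi$ is injective, and thus $\hat m\ge m$.

Now let $\hat m=m$. Then $\pi$ is a bijection, $\ell=\pi^{-1}$, and $\Lambda$ permutes coordinates. Since $\Lambda_*c_A=\partial A$, we get $c_A=\partial\pi(A)$. By (8),
$$C_{\pi(A)}\cap\Sigma_k\subseteq v(C_A\cap\Sigma_k). \tag{11}$$

*Step 3: proof of statement 2.* Here every $(k+2)$-set is a block. Suppose $u\in\Sigma_k$ has $u_{\pi(i)}=0$. Since $m\ge k+2$, some $(k+1)$-set $A$ contains $\pi^{-1}(s(u))$ and omits $i$. By (11), $u=v(z')$ with $z'_i=0$. If $\|\hat g(u)-g(z)\|\le\eta'$, then $\|g(z')-g(z)\|\le\eta+\eta'$, so $z_i\le\omega(\eta+\eta')$. This is the contrapositive of the general claim. The first claim is the case $u=v(z)$, $\eta'=\eta$.

*Step 4: proof of statement 1.* Let $S$ be a $k$-subset of a block $B$, and consider the convex set
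$$D:=\{z\in C_S: z_i>\varepsilon\text{ for all }i\in S\}.$$
Fibers of $v$ have sup-norm diameter at most $\varepsilon$. So (11), with $A=B-i$, shows that
$$v(D)\cap C_{\pi(B-i)}=\emptyset\quad\text{for all }i\in S. \tag{12}$$
Consequently $D\cap v^{-1}(O_{\pi(S)})=D\cap v^{-1}(C_{\pi(S)})$. This set is closed in $D$, and it is open in $D$ by local constancy. Since $D$ is connected, it suffices to show that the set is nonempty.

Let $p\in O_S$ have equal nonzero entries, of value $\varepsilon+1$ for free codes and $1/k$ for normalized codes. Choose $A$ with $S\subset A\subset B$. By (8) and Lemma 9(2), $p=\rho(y)$ for some $y\in|c_A|\subseteq C_{\pi(B)}$. Write $y=v(z)$.

For $i\in S$, (6) gives $z_i\ge\psi_i(y)$. The right side equals $\varepsilon+1$ for free codes, and equals $\|\psi(y)\|_1/k>1/(2k)$ for normalized codes. In both cases $z_i>\varepsilon$, and since $z$ is $k$-sparse, $z\in D$. By (12), $y_{\pi(i)}>0$ for all $i\in S$. As $y$ is $k$-sparse, $y\in O_{\pi(S)}$, as required. ∎

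**Proof of Corollary 5.** If $R=0$, apply Theorem 4 with $\eta=0$. Otherwise put $\eta:=R^{1/(k+2)}$. For $c$ small enough, $\eta\le2K$ and $2L\eta<1/(2k)$.

Call a pattern $S$ *bad* if $e(z^0)>\eta$ for some $z^0\in C_S$. With $t:=\eta/(2K)$, we then have $e\ge\eta/2$ on $(1-t)z^0+tC_S$. This set has conditional probability $t^{k-1}$, so the fraction of bad patterns is at most
$$\frac{R}{(\eta/2)^2\,t^{k-1}}=4(2K)^{k-1}\eta .$$
Call a $(k+2)$-set *good* if it contains no bad pattern. By a union bound, the fraction of $(k+2)$-sets that are not good is at most
$$\theta:=\binom{k+2}{2}\,4(2K)^{k-1}\eta .$$
Since $\eta\le c^{1/(k+2)}/m$, a small enough $c$ ensures $\theta<(k+2)/m$. Each feature belongs to a fraction $(k+2)/m$ of all $(k+2)$-sets, so it belongs to a good one.

Apply Theorem 4 to the family of $k$-subsets of good sets. It satisfies Assumption 3, with $\varepsilon\le2L\eta$. The resulting permutation is correct unless $S$ lies in no good set or some active entry is at most $2L\eta$.

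A uniform pattern can be drawn by first drawing a uniform $(k+2)$-set and then a uniform $k$-subset of it. So the first event has probability at most $\theta$. The second has probability at most $k\big(1-(1-2L\eta)^{k-1}\big)\le2k(k-1)L\eta$. The sum is at most $C\eta$. ∎
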